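# Exact Dimension-Free Approximation Rates for Rotation-Invariant Functions by Superpositions of a Sigmoidal Function

Claude

*Autonomous unpublished manuscript*

***Abstract*— The rate at which networks with one layer of $n$ nodes approximate a given rotation-invariant function is determined. The input consists of a fixed number of vectors in $R^d$, and the bound on the integrated squared error is required to hold for every dimension and every input distribution. It is shown that the exponent of $1/n$ is governed by how far the function continues analytically into a certain convex domain of complex Gram matrices. For analytic functions of a squared length, or of the inner product of two unit vectors, the exponent is $\min\{1,4\theta/\pi\}$, where $\theta$ is the half-width of a strip of analyticity. The logistic sigmoid attains this exponent, and no choice of activation functions or weights improves it. For radial functions, the error of the best sum of $n$ ridge functions is identified exactly: independent Gaussian directions are as good as optimized ones. The exponential growth rate in $d$ of the first Fourier moment of a radial function is also found.**

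***Index Terms*— Artificial neural networks, ridge functions, radial functions, analytic continuation, unbiased estimation.**

## I. Introduction

Best possible approximation rates are obtained for functions that are unchanged by rotations of their input. The networks considered have the form

$$f_n(x)=\sum_{j=1}^n c_j\phi(a_j\cdot x+b_j)+c_0, \tag{1}$$

where the sigmoid $\phi$ is bounded and measurable, with limits $0$ and $1$ at $-\infty$ and $+\infty$. Suppose that on the unit ball of $R^d$,

$$f(x)=f(0)+\int(e^{i\omega\cdot x}-1)\tilde F(d\omega),\qquad C_f=\int|\omega|\,|\tilde F|(d\omega)<\infty. \tag{2}$$

Barron [1] proved that, for each probability measure $\mu$ on the ball, some network (1) has integrated squared error at most $(2C_f)^2/n$.

Radial functions stand out among the examples in [1, Sec. IX]. It is suggested there that their constants $C_f$ are typically exponential in $d$, the Gaussian being an exception. Now a formula such as $1/(4-3|x|^2)$ makes sense in all dimensions at once. It is therefore natural to ask for the best error bound, for that one formula, that holds for all $d$ and all $\mu$. The same may be asked of any function of several vectors that depends only on their lengths and inner products. With $B$ denoting the domain of the input, let

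$$E_n=\sup_d\ \sup_\mu\ \inf_{f_n}\int_B(f-f_n)^2d\mu,\qquad \gamma=\sup\{t:E_n=O(n^{-t})\}. \tag{3}$$

It is assumed throughout that there is an open interval on which $\phi$ is infinitely differentiable and is not a polynomial. The logistic sigmoid qualifies. Two cases of the main theorem are as follows.

*Proposition 1:* Consider either

a) $f(x)=g(|x|^2)$ on the unit ball, with $g^*(s)=g(\operatorname{sech}^2s)$, or

b) $f(x_1,x_2)=g(x_1\cdot x_2)$ on pairs of unit vectors, with $g^*(s)=g(\tanh s)$.

Let $g$ be nonconstant and analytic on $[0,1]$ or $[-1,1]$, respectively. If $|\mathrm{Im}\,s|<\theta$ is the largest strip to which $g^*$ extends holomorphically, then

$$\gamma=\min\{1,\,4\theta/\pi\}. \tag{4}$$

The exponent is the same if each node may use its own arbitrary activation function.

For $1/(4-3|x|^2)$, the smallest value of $C_f$ grows at the exponential rate $2^d$. Nevertheless, a bound free of $d$ holds, and its best exponent is exactly $2/3$.

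The general theorem is stated in Section III and proven in Sections IV and V. An exact expression for the error in the radial case is given in Section VI. The growth of $C_f$ is treated in Section VII. Proposition 1 is deduced in Section VIII, along with other examples.

## II. Discussion

Rotation-invariant functions supply the standard examples on which one hidden layer fails. Eldan and Shamir [2] use a radial function, and Daniely [3] uses a function of the inner product of two unit vectors. Bortolotto, Ganacim, and Oliveira [4] treat radial functions of Gaussian inputs. In these results the profile $g$ changes with $d$, and either the domain is unbounded or the weights are restricted.

Closest to the present setting is the work of Safran, Eldan, and Shamir [5]. They approximate Lipschitz radial functions on the ball to uniform accuracy $\epsilon$ with $\exp(O(\epsilon^{-9}\log(d/\epsilon)))$ nodes. Under restrictions of the kind just mentioned, they rule out a bound for this class that is polynomial in both $d$ and $1/\epsilon$. In a fixed dimension, Konovalov, Leviatan, and Maiorov [6] compare ridge and polynomial approximation of radial functions, and Siegel and Xu [7] obtain sharp exponents for convex hulls of nodes. Representations suited to random sampling are known for mixtures of Gaussians (Schoenberg [8]) and for positive definite functions of an inner product (Kar and Karnick [9]). None of these works determines the exponent (3) of a given function.

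Regarding the Fourier constant, Lee *et al.* [10] construct radial functions, depending on $d$, for which it is exponentially large. Wojtowytsch [11] proves exponential growth of a related norm for functions equal to one near the origin and zero outside the unit ball. Theorem 3 gives the exact base of the exponential for every analytic profile.

The reason for the appearance of analytic continuation is as follows. In high dimension, the projections of a randomly rotated input are nearly Gaussian, with covariance equal to the Gram matrix of the input. A network is then an estimator of a function of a covariance matrix. The mean of an estimator with finite variance is holomorphic on a disk of complex matrices. For a sum of $n$ ridge functions, its variation on that disk is at most of order $n^{1/2}$ times the standard deviation. Conversely, every polynomial has an unbiased estimator whose standard deviation is bounded by the maximum of the polynomial on the same disk. Since one disk serves in both directions, the exponents match.

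Several ingredients are borrowed. The sampling step is Maurey's, as used in [1]. The identity behind Lemma 1 is the classical Laplace transform description of the Bergman space of a tube [12, Ch. XIII]. Polynomials are converted to networks as in Mhaskar [13]. Lemma 3 is a version of the approximation theory of Walsh and Zakharyuta [14]. The comparison of trace and rank in Lemma 5 is closely related to Vybíral's variant of the Schur product theorem [15]. The reduction to one variable in Section VII uses Matheron's turning bands operator [16], which also appears in [11].

## III. Context and Statement of the Theorem

Fix $k\ge1$. The input is a $d\times k$ matrix $x$, $d\ge k$, whose columns are the $k$ vectors, and $a\cdot x=\operatorname{tr}a^Tx$. Functions invariant under orthogonal transformations of $R^d$ have the form

$$f(x)=h(x^Tx).$$

Let $K$ be a compact convex set of nonnegative definite $k\times k$ matrices, at least one of which is positive definite. Its relative interior $K^\circ$ then consists of positive definite matrices. Let $h$ be continuous, real, and nonconstant on $K$, and define $E_n$ and $\gamma$ by (3) with $B=\{x:x^Tx\in K\}$.

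Let $R_n$ be defined like $E_n$, but with the infimum taken over all sums of ridge functions $\sum_{j=1}^n\psi_j(a_j\cdot x)$. The $\psi_j$ are only required to be measurable and bounded on bounded sets. Thus $R_n\le E_n$.

For a positive definite matrix $G$ (written $G>0$), define the disk

$$D_G=\{G^{1/2}(I+\Delta)G^{1/2}:\ \Delta\text{ complex symmetric},\ \|\Delta\|<1\}, \tag{5}$$

where $\|\cdot\|$ is the operator norm. Equivalently,

$$D_G=\{W=W^T:\ \mathrm{Re}\,W^{-1}>G^{-1}/2\}. \tag{6}$$

Indeed, it suffices to take $G=I$, and then $W^*(2\,\mathrm{Re}\,W^{-1}-I)W=I-\Delta^*\Delta$.

Let $D$ be the union of the $D_G$ for $G\in K^\circ$. It is open and bounded. It is also convex, since $W\in D_G$ is equivalent to the linear matrix inequality

$$\begin{pmatrix}G&W-G\\ \overline W-G&G\end{pmatrix}>0 .$$

Let $V$ be the complex affine span of $K$, and set $\Omega=D\cap V$. The relative extremal function $u$ is the upper semicontinuous regularization of

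$$\sup\{v:\ v\text{ plurisubharmonic on }\Omega,\ v\le1,\ v\le0\text{ on }K^\circ\}. \tag{7}$$

It is plurisubharmonic, with $0\le u\le1$ [17, Sec. 4.5]. It vanishes on $K^\circ$, as is seen by applying the two-constants theorem in each coordinate near a real cube. Hence $u<1$ by the maximum principle. When $K$ is a segment, $u$ is the harmonic measure of $\partial\Omega$ in the plane domain $\Omega\setminus K$. Set

$$\Omega_t=\{W\in\Omega:u(W)<t\}.$$

An extension of $h$ means a function that agrees with $h$ on $K^\circ$.

*Theorem 1:* Let $0<t\le1$.

a) If $h$ extends holomorphically to a neighborhood in $V$ of the closure of $\Omega_t$, then $E_n=O(n^{-t+\epsilon})$ for every $\epsilon>0$.

b) If $R_n=O(n^{-t})$, then $h$ extends holomorphically to $\Omega_t$.

c) There is a $c>0$ such that $R_n\ge c/n$ for all $n$.

*Corollary:* If all matrices in $K$ are positive definite, then

$$\gamma=\sup\{t\in(0,1]:\ h\text{ extends holomorphically to }\Omega_t\}, \tag{8}$$

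with $\gamma=0$ if there is no such $t$. The exponent of $R_n$ is the same.

*Proof:* Here $K$ is a compact subset of $\Omega$. Since a segment is not thin at its endpoints, $u=0$ on all of $K$. In a bounded convex domain, the extremal function of a compact set with this property is continuous and tends to one at the boundary [17, Sec. 4.5]. So the closure of $\Omega_{t'}$ lies in $\Omega_t$ for $t'<t$, and Theorem 1 gives (8). □

In the proofs, $c$ denotes constants that may change from line to line. They do not depend on $n$, $d$, $\mu$, or the index of a sequence of approximations.

## IV. Analysis

Part a) of Theorem 1 is proven in this section. The letter $Z$ denotes a matrix of independent standard normal variables.

*Lemma 1:* For each real polynomial $P$ of degree $L$ on the symmetric $k\times k$ matrices, there is a real polynomial $\Psi$ of degree at most $2L$ on the $(2k+2)\times k$ matrices such that, for all $G>0$,

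$$E\,\Psi(ZG^{1/2})=P(G),\qquad E\,\Psi(ZG^{1/2})^2\le\sup_{D_G}|P|^2. \tag{9}$$

*Proof:* For $Y=ZG^{1/2}$ with $2k+2$ rows, $S=Y^TY$ has the Wishart density

$$c\,(\det G)^{-(k+1)}(\det S)^{(k+1)/2}e^{-\operatorname{tr}(G^{-1}S)/2},\qquad S>0.$$

The map $q\mapsto E\,q(S)$ takes polynomials in $S$ of degree at most $L$ to polynomials in $G$ of degree at most $L$. It is injective, by uniqueness of the Laplace transform, and therefore surjective. Choose $q$ with $E\,q(S)=P(G)$, and set $\Psi(Y)=q(Y^TY)$.

By analytic continuation, for complex symmetric $Q$ with $\mathrm{Re}\,Q>0$,

$$(\det Q)^{-(k+1)}P(Q^{-1})=c\int_{S>0}q(S)(\det S)^{(k+1)/2}e^{-\operatorname{tr}(QS)/2}dS.$$

Fix $A=\mathrm{Re}\,Q$. By Plancherel's identity, the integral of the squared modulus over $\mathrm{Im}\,Q$ is

$$c\int_{S>0} q(S)^2(\det S)^{k+1}e^{-\operatorname{tr}AS}dS.$$

Integrate this over $A>G^{-1}/2$, using $\int_{A>0}e^{-\operatorname{tr}AS}dA=c(\det S)^{-(k+1)/2}$. The result is

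$$\int_{\mathrm{Re}\,Q>G^{-1}/2}|P(Q^{-1})|^2\,|\det Q|^{-2(k+1)}dQ=c_G\,E\,q(S)^2, \tag{10}$$

where $c_G$ is finite and does not depend on $P$. The case $P=q=1$ shows that the weight on the left has total mass $c_G$. By (6), $E\,q(S)^2$ is thus an average of $|P|^2$ over $D_G$. □

*Lemma 2:* Let $P$ be a real polynomial of degree $L$, let $m$ be a positive integer, and set $\ell=k(2k+2)$. If $n\ge m(2L+1)^{2\ell}$, then

$$E_n\le\max_K|h-P|^2+\frac1m\sup_D|P|^2. \tag{11}$$

*Proof:* Let $Z_1,\dots,Z_m$ be independent standard normal matrices of size $(2k+2)\times d$. If $x^Tx=G$, then $Z_ix$ is distributed as $ZG^{1/2}$. By Lemma 1, the expected squared error at $x$ of

$$\frac1m\sum_{i=1}^m\Psi(Z_ix)$$

is bounded by the right side of (11) when $G\in K^\circ$. By continuity the same holds for $G\in K$. Integrating with respect to $\mu$ shows that some choice of the $Z_i$ achieves this bound.

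It remains to represent $\Psi$, a polynomial in $\ell$ variables with at most $(2L+1)^\ell$ monomials. For a monomial $y^\alpha$, choose $b$ in the interval of smoothness with $\phi^{(|\alpha|)}(b)\ne0$. Then $y^\alpha$ is a multiple of the derivative $\partial_a^\alpha\phi(a\cdot y+b)$ at $a=0$. Difference quotients with at most $(2L+1)^\ell$ nodes converge to this derivative uniformly on bounded sets. Each $\Psi(Z_ix)$ is therefore a uniform limit on $B$ of networks with $(2L+1)^{2\ell}$ nodes. □

The polynomials are supplied by the next lemma. Two known facts about a bounded convex domain $U$ in a complex vector space are used.

- If $v$ is plurisubharmonic on $U$ and $\eta$ is a $\bar\partial$-closed $(0,1)$-form, then $\bar\partial w=\eta$ has a solution with $\int_U|w|^2e^{-v}\le c\int_U|\eta|^2e^{-v}$, whenever the right side is finite. The constant depends only on $U$ (Hörmander [18, Theorem 4.4.2]).
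- A square-integrable holomorphic function on the intersection of $U$ with a complex subspace extends holomorphically to $U$, with its $L_2$ norm increased by at most a constant factor (Ohsawa and Takegoshi [19], applied one hyperplane at a time).

*Lemma 3:* Under the assumption of Theorem 1a), for $0<\epsilon<t$ there are real polynomials $P_j$ of degree $O(j)$ with

$$\max_K|h-P_j|\le ce^{-(t-\epsilon)j},\qquad\sup_D|P_j|\le ce^{(1-t)j}. \tag{12}$$

*Proof:* Move the origin to a point of $K^\circ$. Let $O$ be the neighborhood on which $h$ is holomorphic, and choose $\tau>1$ so that the closure of $\tau\Omega_t$ lies in $O$. The function $v(W)=u(W/\tau)$ is plurisubharmonic on $\tau\Omega$. It vanishes on $K$, because $K/\tau\subset K^\circ$.

Let $\chi$ be smooth, compactly supported in $O$, and equal to one on $\tau\Omega_t$. Then $v\ge t$ at all points of $\tau\Omega$ where $\bar\partial\chi\ne0$. Solve $\bar\partial w_j=h\,\bar\partial\chi$ with

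$$\int_{\tau\Omega}|w_j|^2e^{-2jv}\le ce^{-2tj}.$$

The function $H_j=\chi h-w_j$ is holomorphic on $\tau\Omega$. Since $v\le1$, its $L_2$ norm is at most $ce^{(1-t)j}$. On the open set $\{v<\epsilon\}$, which contains $K$, the difference $h-H_j=w_j$ is holomorphic with $L_2$ norm at most $ce^{-(t-\epsilon)j}$. The mean value inequality gives a bound of the same order for its maximum on $K$.

Extend $H_j$ from $\tau\Omega=\tau D\cap V$ to $\tau D$ by the second fact above. For a fixed $\tau'\in(1,\tau)$, the mean value inequality gives $|H_j|\le ce^{(1-t)j}$ on $\tau'D$.

To pass to polynomials, choose a bounded convex neighborhood $J$ of $[0,1]$ in the plane such that $\zeta W\in\tau'D$ for $\zeta\in J$ and $W\in\overline D$. Let $\sigma$ map the unit disk conformally onto $J$, with $\sigma(0)=0$ and $\sigma(\rho)=1$, where $0<\rho<1$. Expand

$$H_j(\sigma(\zeta)W)=\sum_{l\ge0}q_l(W)\zeta^l.$$

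Each $q_l$ is a polynomial of degree at most $l$, and Cauchy's estimate bounds it on $\overline D$ by $ce^{(1-t)j}$. Put $\zeta=\rho$ and truncate at a degree $L=O(j)$ with $\rho^L\le e^{-j}$. This yields a polynomial $P$ within $ce^{-tj}$ of $H_j$ on $\overline D$. Finally, $D$ is closed under conjugation, so the real polynomial $P_j(W)=(P(W)+\overline{P(\overline W)})/2$ satisfies (12). □

*Proof of Theorem 1a):* Use $P_j$ and $m=\lceil e^{2j}\rceil$ in Lemma 2. Then $E_n\le ce^{-2(t-\epsilon)j}$ whenever $n\ge cj^{2\ell}e^{2j}$. Since $\epsilon$ is arbitrary, the result follows. □

## V. Lower Bounds for Sums of Ridge Functions

Since the weights are unrestricted, the individual nodes cannot be bounded. What is used instead is a rank condition that survives passage to a limit.

Let $F$ be a locally integrable function on a Euclidean space and let $\chi$ be smooth with compact support. The symmetric tensor $\int F\,\nabla^{2l}\chi$ is regarded as a square matrix whose rows and columns are indexed by $l$-tuples. Say that $F$ has *rank at most $n$* if all these matrices have rank at most $n$.

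For a ridge function $\psi(a\cdot y)$, the tensor vanishes when contracted with a vector orthogonal to $a$, so it is a multiple of $a^{\otimes2l}$. Hence a sum of $n$ ridge functions has rank at most $n$. The property is preserved by invertible linear changes of variable and by local weak limits.

*Lemma 4:* Let $\lambda$ be a probability measure on $K$ that gives positive mass to the positive definite matrices, and let $N=nk$. There is a function $F$ of rank at most $n$ on the $N\times k$ matrices such that

$$e(G)=E\,(F(ZG^{1/2})-h(G))^2\quad\text{satisfies}\quad\int_{G>0}e(G)\lambda(dG)\le R_n. \tag{13}$$

*Proof:* Let $\mu_d$ be the distribution of $x=UG^{1/2}$. Here $G$ has distribution $\lambda$, and $U$ is an independent, uniformly distributed $d\times k$ matrix with orthonormal columns. Choose a sum of $n$ ridge functions whose error under $\mu_d$ is at most $R_n+1/d$.

The columns of $a_1,\dots,a_n$ span at most $N$ dimensions, and $\mu_d$ is rotation invariant. So the sum may be taken to be $F_d(y)$, where $y$ consists of the first $N$ rows of $d^{1/2}x$, and $F_d$ is a sum of $n$ ridge functions of $y$.

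Given $G$, one has $y=Z_dG^{1/2}$. For large $d$, the density of $Z_d$ is proportional to

$$\det(I-z^Tz/d)^{(d-N-k-1)/2}\quad\text{on }z^Tz<dI$$

(see [20, Ch. 7]). This converges locally uniformly to the standard normal density. Since $\lambda$ charges some compact set of positive definite matrices, the $F_d$ are bounded in $L_2$ on every ball. A subsequence converges weakly on every ball to a function $F$, which has rank at most $n$.

For each $G>0$, weak lower semicontinuity on balls of increasing radius gives

$$e(G)\le\liminf E\,(F_d(Z_dG^{1/2})-h(G))^2.$$

Fatou's lemma now gives (13). □

Let $p_W(y)=(2\pi)^{-Nk/2}(\det W)^{-N/2}\exp(-\frac12\operatorname{tr}yW^{-1}y^T)$ be the density of $ZW^{1/2}$, continued analytically to $\mathrm{Re}\,W^{-1}>0$. Define

$$M(W)=\int F(y)p_W(y)\,dy.$$

*Lemma 5:* If $e(G)<\infty$, then $M$ is holomorphic on $D_G$, and for $W=G^{1/2}(I+\Delta)G^{1/2}$ in $D_G$,

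$$|M(W)-h(G)|^2\le\frac{n\,e(G)}{1-\|\Delta\|^2}. \tag{14}$$

*Proof:* By (6), for $W$ in a compact subset of $D_G$ the ratios $|p_W|/p_G$ are dominated by a function in $L_2(p_G)$. So $M$ is holomorphic there. Set

$$T_l=((2l)!)^{-1/2}\int(F(zG^{1/2})-h(G))\,\nabla^{2l}p_I(z)\,dz.$$

These are the Hermite coefficients of even order, with $T_0=M(G)-h(G)$. Bessel's inequality gives

$$\sum_{l\ge0}\|T_l\|_2^2\le e(G), \tag{15}$$

where $\|\cdot\|_2$ is the Frobenius norm. Each $T_l$ has rank at most $n$. To see this, multiply $p_I$ by a smooth cutoff, dilate the cutoff, and use dominated convergence. The trace norm of $T_l$ is consequently at most $n^{1/2}\|T_l\|_2$.

Let $\tilde\Delta=I_N\otimes\Delta$. The heat equation states that

$$\frac{d}{ds}p_{I+s\Delta}=\tfrac12\operatorname{tr}(\tilde\Delta\,\nabla^2p_{I+s\Delta}).$$

Expanding $M$ in powers of $s$ and setting $s=1$ yields

$$M(W)-h(G)=\sum_{l\ge0}\frac{((2l)!)^{1/2}}{2^l\,l!}\operatorname{tr}(T_l\tilde\Delta^{\otimes l}). \tag{16}$$

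The numerical factors are at most one. So the $l$th term is bounded by $n^{1/2}\|T_l\|_2\|\Delta\|^l$, and (14) follows from (15) and the Cauchy–Schwarz inequality. □

*Proof of Theorem 1b) and c):* Let $\lambda$ be the uniform distribution on $K$, and write $M_n$ for the resulting function $M$. By (13) and (15),

$$\int|M_n-h|^2d\lambda\le R_n. \tag{17}$$

Given $W_0\in\Omega$, choose $G_0\in K^\circ$ with $W_0\in D_{G_0}$. The norm of $\Delta$ stays bounded away from one for $W$ near $W_0$ and $G$ in a neighborhood $A$ of $G_0$ in $K^\circ$. Since $e(G)$ is finite almost everywhere, $M_n$ is holomorphic near $W_0$. Integration of (14) gives

$$\int_A|M_n(W)-h(G)|^2\lambda(dG)\le c\,nR_n\qquad\text{for }W\text{ near }W_0. \tag{18}$$

Take $W_0=G_0$ to be a point at which $h$ is not locally constant. The left side of (18) is then at least $\lambda(A)$ times the variance of $h$ on $A$, which is positive. This proves c).

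Now assume $R_n=O(n^{-t})$, and set $\delta_j=M_{4^{j+1}}-M_{4^j}$. By (17) and (18),

$$\|\delta_j\|_{L_2(\lambda)}\le c2^{-tj},\qquad|\delta_j|\le c2^{(1-t)j}\ \text{ on compact subsets of }\Omega. \tag{19}$$

The functions $v_j=t+j^{-1}\log_2|\delta_j|$ are locally uniformly bounded above. The upper semicontinuous regularization $v$ of $\limsup v_j$ is therefore plurisubharmonic or identically $-\infty$, and $v\le1$.

It is shown next that $v\le0$ on $K^\circ$. Let $\nu=\dim V$. Given $G\in K^\circ$, take real affine coordinates centered at $G$ in which the cube $[-1,1]^\nu$ lies in $K^\circ$ and the closed polydisk of radius $4$ lies in $\Omega$. By (19) and Cauchy's estimate, the Taylor polynomial of $\delta_j$ of degree $j$ is within $c2^{-tj}$ of $\delta_j$ on the polydisk of radius $2$. Its $L_2$ norm on the cube is thus at most $c2^{-tj}$.

Expand this polynomial in products of normalized Legendre polynomials. The one of degree $l$ is bounded by $(2l+1)^{1/2}\rho^l$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\rho$. Hence, for $1<\rho\le2$,

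$$|\delta_j|\le c\,(j+1)^\nu\rho^j2^{-tj}$$

on the product of these ellipses. It follows that $v(G)\le\log_2\rho$, and letting $\rho$ decrease to one gives $v(G)\le0$.

By (7), $v\le u$. Hartogs' lemma states that a constant bound on the upper limit of a sequence of subharmonic functions, locally uniformly bounded above, holds uniformly on compact sets. Applied on $\Omega_{t'}$ for each $t'<t$, it shows that $\sum\delta_j$ converges geometrically on compact subsets of $\Omega_t$. So $M_{4^j}$ has a holomorphic limit on $\Omega_t$. By (17) and continuity, this limit equals $h$ on $K^\circ$. □

## VI. Refinement for Radial Functions

For one vector, the rank argument loses nothing, not even a constant factor. Let $k=1$ and $K=[0,1]$, so that $f(x)=h(|x|^2)$ on the unit ball. For a standard normal variable $Z$, define

$$Q_\psi(z)=\big(h(z)-E\,\psi(z^{1/2}Z)\big)^2+\frac1n\operatorname{var}\psi(z^{1/2}Z). \tag{20}$$

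This is the expected squared error, at any $x$ with $|x|^2=z$, of the average $n^{-1}\sum_j\psi(a_j\cdot x)$ with independent standard normal vectors $a_j$.

*Theorem 2:* For every continuous $h$ and every $n\ge1$,

$$R_n=\inf_\psi\max_{0\le z\le1}Q_\psi(z), \tag{21}$$

where the infimum is over bounded continuous $\psi$.

Thus, in the worst case over $d$ and $\mu$, nothing is gained by optimizing the directions, by using different activations at different nodes, or by knowing $\mu$.

*Proof:* Let $Q^*$ denote the right side. Random sampling gives $R_n\le Q^*$.

For the converse, note that $Q_\psi(z)$ is convex in $\psi$ and continuous in $z$. The continuous functions that dominate some $Q_\psi$ thus form a convex set. It is disjoint from the open convex set of functions with maximum less than $Q^*$. Separating the two sets produces a probability measure $\lambda$ with

$$\int Q_\psi\,d\lambda\ge Q^*\quad\text{for all bounded continuous }\psi. \tag{22}$$

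If $\lambda$ is concentrated at zero, the constant $\psi=h(0)$ shows that $Q^*=0$. Otherwise, apply Lemma 4 to $\lambda$. For each $z>0$ with $e(z)<\infty$, use the tensors $T_l$ at $G=z$ to define an even function $\psi_z$ by

$$\psi_z(z^{1/2}y)=h(z)+\sum_{l\ge0}(\operatorname{tr}T_l)\,\mathrm{H}_{2l}(y),$$

where the $\mathrm{H}_l$ are the orthonormal Hermite polynomials. Since $(\operatorname{tr}T_l)^2\le n\|T_l\|_2^2$, the series converges in mean square, and (15) gives

$$Q_{\psi_z}(z)=T_0^2+\frac1n\sum_{l\ge1}(\operatorname{tr}T_l)^2\le e(z). \tag{23}$$

Compare the expansion (16) for $F$ with the same expansion for the univariate function $\psi_z$. They agree term by term, so $E\,\psi_z(w^{1/2}Z)=M(w)$ for $0<w<2z$. These expectations determine an even function almost everywhere, by uniqueness of the Laplace transform. Hence all the $\psi_z$ coincide with a single function $\psi$.

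Set $\psi(0)=h(0)$, so that $Q_\psi(0)=0$. Then $\int Q_\psi\,d\lambda\le R_n$ by (13) and (23). In particular, $\psi$ is square-integrable for the distribution of $z^{1/2}Z$ with $z$ drawn from $\lambda$. The left side of (22) is continuous on this $L_2$ space, in which bounded continuous functions are dense. So (22) holds for $\psi$, and $Q^*\le R_n$. □

## VII. The Fourier Constant of a Radial Function

Let $C_d$ be the infimum of $C_f$ over all representations (2) of $h(|x|^2)$ on the unit ball of $R^d$. For $\tau>1$, define the plane region

$$A_\tau=\{w:|w|>\tau\operatorname{dist}(w,[0,1])\}=\{z/(1-\zeta):0<z\le1,\ |\zeta|<1/\tau\}.$$

*Theorem 3:* If $h$ is nonconstant and analytic on $[0,1]$, then

$$\limsup_{d\to\infty}C_d^{2/d}=\inf\{\tau>1:\ h\text{ extends holomorphically to }A_\tau\}. \tag{24}$$

The union of the $A_\tau$ is the half-plane $\mathrm{Re}\,w>0$. So the analytic profiles that escape the exponential growth anticipated in [1] are exactly those holomorphic on this half-plane. In comparison, $\gamma=1$ requires only the disk $|w-1|<1$.

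*Proof:* Restriction to a subspace shows that $C_d$ is nondecreasing, and $C_1>0$. It suffices to consider $d=2m+1$ with $m\ge1$.

Let $\alpha$ be uniform on the unit sphere of $R^d$, and put $\mathcal A\psi(z)=E\,\psi(z\alpha_1^2)$. The operator $\mathcal A$ is injective on $C[0,1]$, because $z^{m-1/2}\mathcal A\psi(z)$ is a positive multiple of the repeated integral

$$\int_0^z\psi(y)\,y^{-1/2}(z-y)^{m-1}dy.$$

Write $(a)_m=a(a+1)\cdots(a+m-1)$ and $b_m=(1/2)_m/m!$, which is of order $m^{-1/2}$. Define functions $\psi_m$ by

$$(1-\zeta)^{-1/2}\,h\!\left(\frac z{1-\zeta}\right)=\sum_{m\ge0}b_m\psi_m(z)\zeta^m. \tag{25}$$

For $h(z)=z^j$, this gives $\psi_m(z)=z^j(m+1/2)_j/(1/2)_j=z^j/E\alpha_1^{2j}$. So $\mathcal A\psi_m=h$ for polynomials. The map from $h$ to $\psi_m$ is a differential operator of order $m$ with polynomial coefficients, and the identity therefore extends to all $h\in C^m[0,1]$. Thus

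$$h(|x|^2)=E\,\psi_m((\alpha\cdot x)^2). \tag{26}$$

By (26), $C_d$ is at most the one-dimensional constant of $\psi_m(y^2)$ on $[-1,1]$. Conversely, averaging a representation (2) over rotations gives $h=\mathcal A\psi$, where

$$\psi(y^2)=h(0)+\int(\cos(|\omega|y)-1)\tilde F(d\omega).$$

By injectivity, $\psi=\psi_m$. So the two constants are equal, and in particular $|\psi_m-h(0)|\le C_{2m+1}$ on $[0,1]$.

Suppose $C_{2m+1}=O(\tau^m)$ with $\tau>1$. Then (25) converges for $|\zeta|<1/\tau$. In the variable $1/w$, this extends $h$ to the disks with centers $1/z\ge1$ and radii $1/(\tau z)$. Two such disks that overlap share an interval of $[1,\infty)$, so the extensions agree. Hence $h$ extends to $A_\tau$.

Suppose instead that $h$ extends to $A_\tau$, and let $\tau'>\tau$. As $h$ is also analytic at zero, the left side of (25) is holomorphic in $(z,\zeta)$ near $[0,1]\times\{|\zeta|\le1/\tau'\}$. Cauchy's estimate gives $|\psi_m|\le cm^{1/2}\tau'^m$ on a fixed complex neighborhood of $[0,1]$. Multiply $\psi_m(y^2)$ by a fixed smooth cutoff equal to one on $[-1,1]$. The product and its first three derivatives satisfy a bound of the same order, and hence so does its first Fourier moment. Thus $C_{2m+1}\le cm^{1/2}\tau'^m$, which completes the proof. □

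## VIII. Examples

The first two examples prove Proposition 1. Both use the fact that $\tanh s$ maps the strip $|\mathrm{Im}\,s|<\pi/4$ conformally onto the unit disk and takes the real line onto $(-1,1)$. By the Phragmén–Lindelöf principle, the extremal function of the real line in this strip is $(4/\pi)|\mathrm{Im}\,s|$.

1) *Radial Functions:* Here $K=[0,1]$ and $\Omega=\{|w-1|<1\}$. The map $w=\operatorname{sech}^2s=1-\tanh^2s$ identifies functions on $\Omega$ with even functions on the strip, so $u(w)=(4/\pi)|\mathrm{Im}\,s|$. For $t\le1$, it follows that $g$ extends to $\Omega_t$ exactly when $t\le4\theta/\pi$. For $t'<t$, the closure of $\Omega_{t'}$ lies in $\Omega_t\cup\{0\}$, and $g$ is analytic at zero. Theorem 1 now gives (4).

   In particular, for $f(x)=1/(a-|x|^2)$ with $a>1$,
   $$\gamma=\min\Big\{1,\frac4\pi\arccos a^{-1/2}\Big\},\qquad\limsup C_d^{2/d}=\frac a{a-1}.$$
   The choice $a=4/3$ gives the example in the Introduction. For $a\ge2$, the exponent is one although the Fourier constant is exponentially large.

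2) *Inner Products of Unit Vectors:* Here $K$ consists of the $2\times2$ matrices $G(z)$ with unit diagonal and off-diagonal entry $z\in[-1,1]$. They have common eigenvectors and eigenvalues $1\pm z$. So $G(w)\in D_{G(z)}$ exactly when $|w-z|<1-|z|$, and $\Omega$ is the unit disk. Thus $u(\tanh s)=(4/\pi)|\mathrm{Im}\,s|$. Formula (4) follows as before, using analyticity at $\pm1$.

   For the logistic function of $\beta\,x_1\cdot x_2$ with $\beta>0$, the nearest poles are at $\pm i\pi/\beta$. The exponent is one for $\beta\le\pi$, and it is $(4/\pi)\arctan(\pi/\beta)$ for $\beta>\pi$.

3) *Entire Functions:* If $h$ is entire and nonconstant on $K$, then $\gamma=1$. This applies for any number of vectors, for instance to the squared volume $\det(x^Tx)$ and to $\sum_{i,j}\exp(x_i\cdot x_j)$.

4) *Failure of Independent Sampling for Two Vectors:* The nodes in Lemma 2 are drawn in dependent groups. In contrast to Theorem 2, independent Gaussian nodes would not suffice. Take $g(z)=1/(2+z^2)$ in example 2), for which $\gamma=1$.

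   Consider an average of $n$ independent copies of a random node $\psi(a\cdot x)$. The pair $(\psi,\Sigma)$ may have any distribution, depending on $n$, and given this pair the rows of $a$ are independent $N(0,\Sigma)$. After rescaling $\psi$, the conditional variance of $a\cdot x$ is $1+\sigma z$, where $z=x_1\cdot x_2$ and $|\sigma|\le1$.

   Suppose the expected squared error is $O(n^{-t})$ uniformly in $z$, with $t\le1$. The mean of a node is then within $O(n^{-t/2})$ of $g$, and its second moments at $z=\pm1$ are $O(n^{1-t})$. Apply (16) to $\psi$ at variance $1+|\sigma|$. For the complex variance $1+\sigma w$, one has $|\Delta|\le\frac12\max|w\pm1|$. So the mean is holomorphic, and locally $O(n^{(1-t)/2})$, on the lens $\max|w\pm1|<2$.

   The argument following (19) extends $g$ to the set where the extremal function of $(-1,1)$ in this lens is less than $t$. The lens contains the segment from zero to the pole $i\sqrt2$, on which that function has a maximum less than one. Therefore $t$ is bounded away from one.

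## IX. Conclusion

The dimension-free approximation exponent of a rotation-invariant function is determined by its analytic continuation in the Gram matrix. The characterization is exact when the Gram matrices range over a compact convex set of positive definite matrices. It is also exact for analytic radial functions on the ball and analytic functions of the inner product on spheres. For radial functions, independent Gaussian directions attain the worst-case error of the best ridge approximation for every $n$, and the exponent can equal one even when the Fourier constant grows exponentially.

The upper bound uses a smooth sigmoid with unrestricted coefficients, and the lower bound lets $d$ grow with $n$ fixed. The exponent under bounds on the coefficients, and the least dimension at which the lower bound takes effect, are not determined here.
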